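# Identification and Estimation of Nonseparable Triangular Models without a Control Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves global identification of a nonparametric structural function that is strictly increasing in a scalar disturbance, when the first stage has random coefficients. The first stage may be linear, with a random slope matrix that is bounded and has a bounded inverse. With one regressor it may instead be a polynomial of any degree, increasing on a half line, with compactly supported coefficients and a leading coefficient bounded away from zero. The instrument must be independent of the unobservables and vary continuously on some ball, which can be arbitrarily small. The first-stage intercept must have convex support, and its joint support with the disturbance must be a product. No control variable, completeness condition, or smoothness of the structural function is needed. The result is false if "polynomial" is replaced by "real analytic." A minimum distance estimator is consistent over compact Lipschitz classes. It converges at a polynomial rate when the first stage is scalar and linear with positive slope and the unobservables have a positive analytic conditional density.

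**Keywords:** Simultaneous Equations, Random Coefficients, Quantile Treatment Effects, Global Identification.

## 1. Introduction

People respond differently to the same change in a price, a tax, or an eligibility rule. An instrument therefore moves an endogenous regressor by different amounts for different people, and the amount is often related to unobserved determinants of the outcome. This paper asks whether a nonparametric structural function can be recovered in that situation.

Newey, Powell and Vella (1999) recover an additive structural function by conditioning on the residual of an additive first stage. They regard additivity of the first stage as a strong restriction, and accept it because the unrestricted alternative is an ill-posed problem (Newey and Powell, 2003). Work on nonseparable outcomes has faced the same choice.

One approach keeps a first stage that is monotone in a scalar unobservable, which then serves as a control variable. Examples are Imbens and Newey (2009), Torgovitsky (2015), D'Haultfœuille and Février (2015), and, for additive outcomes, Sunada (2026). Gunsilius (2023) gives a multivariate version. A random intercept together with a random slope already falls outside this approach. Kasy (2011) shows that a generic random coefficient first stage admits no control function.

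The other approach, due to Chernozhukov and Hansen (2005), leaves the first stage unrestricted. With a continuous regressor, global identification is then derived from completeness-type conditions or assumed, as in Horowitz and Lee (2007). Chernozhukov, Imbens and Newey (2007) and Chen, Chernozhukov, Lee and Newey (2014) give local results. Random coefficient first stages have been studied with linear outcome equations by Hoderlein, Holzmann and Meister (2017) and Masten (2018), and with a binary treatment by Gautier and Hoderlein (2015).

We study the system

$$
(1.1)\qquad y=g(x,\varepsilon),\qquad x=\Pi(z,a),\qquad (\varepsilon,a)\text{ independent of }z .
$$

Here $x$ and $z$ are $d\times1$ vectors, $g$ is strictly increasing in the scalar $\varepsilon$, and the *type* $a$ is a vector of random coefficients that may depend on $\varepsilon$. The response $\Pi(\cdot,a)$ is linear, or a polynomial when $d=1$. The type generally has higher dimension than $x$, so it cannot be recovered from $(x,z)$.

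Under the boundedness, rank, and support conditions of Section 2, we show that $g$ is globally identified as soon as $z$ varies continuously on one small ball. The function $g$ need only be measurable in $x$. We know of no earlier global identification theorem for a general monotone $g$ with such first stages that does without a completeness-type condition. The theorem covers designs in which the instrumental quantile equation has infinitely many solutions. It uses full independence, which is stronger than the conditional mean restriction of Newey, Powell and Vella.

The proof rests on one observation. Among people with the same value of $x$, the ordering of the outcomes is the ordering of the disturbances. The probability that a given one of $k+1$ such people has the highest outcome therefore does not involve $g$. We continue these probabilities, for all $k$ at once, to instrument values that are never observed.

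Several ingredients are borrowed. Integrating over an instrument with large support is the special regressor idea of Lewbel (2007). Rank comparisons and matching appear in Han (1987) and Ahn and Powell (1993). Analytic continuation from limited support is used in random coefficient models by Beran and Millar (1994), Gautier and Hoderlein (2015), and Gaillac and Gautier (2022). It does not apply directly here, because conditional moments of $y$ need not be analytic in $z$. We use instead Holmgren's uniqueness method, in the form developed by John (1949) and applied to Radon transforms by Boman and Quinto (1987). The new steps are the use of comparisons of every order, a continuation argument that is uniform in that order, and a residue argument for polynomial responses.

Section 2 states the identification theorems. Section 3 gives a consistent estimator and Section 4 a convergence rate. Section 5 treats covariates and nonparametric reduced forms. All proofs are in the Appendix.

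## 2. Identification

A *structure* consists of $g$ and the distribution of $(a,\varepsilon)$. Let $Z=\{z:|z|<\eta\}$ for some $\eta>0$, and let $u=\Pi(0,a)$. Centering $Z$ at zero is a normalization.

**Assumption 1:** Equation (1.1) holds, $\varepsilon$ is uniform on $(0,1)$, and $g(x,e)$ is measurable and strictly increasing in $e$. Every subset of $Z$ with positive Lebesgue measure has positive probability.

With this normalization $g(x,e)$ is the $e$th quantile of the outcome when the regressor is set to $x$.

**Assumption 2:** The support of $(u,\varepsilon)$ is $\mathcal U\times[0,1]$, where $\mathcal U$ is convex.

The set $\mathcal U$ may be unbounded, and no densities are required.

**Assumption 3:** Either

a) $\Pi(z,a)=u+Vz$ with $a=(u,V)$, and $\|V\|$ and $\|V^{-1}\|$ are bounded; or

b) $d=1$, $\Pi(z,a)=\sum_{l=0}^p a_lz^l$ with $p\ge1$, the support of $a$ is compact, and every $a$ in the support has $a_p>0$ and $\partial\Pi(z,a)/\partial z>0$ for all $z\ge0$.

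Part a) imposes the usual rank condition on each individual. It does not restrict signs, so the instrument may move people in opposite directions. Part b) allows any finite number of dimensions of heterogeneity with a single instrument.

**Theorem 2.1:** *Suppose that two structures, with structural functions $g$ and $\tilde g$, satisfy Assumptions 1, 2, and 3 a) and imply the same distribution of $(y,x,z)$. Then they imply the same distribution of $(\Pi(z,a),\varepsilon)$ for every fixed $z\in\mathbb R^d$, and $g(x,\varepsilon)=\tilde g(x,\varepsilon)$ with probability one.*

**Theorem 2.2:** *The same conclusion holds with Assumption 3 b) in place of 3 a). The degrees in the two structures need not be assumed equal.*

Thus a continuous $g$ is identified on the whole support of $(x,\varepsilon)$, and so are the quantile treatment effects between points of that support. In the scalar linear case the Cramér–Wold theorem also gives the joint distribution of $(u,V,\varepsilon)$.

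To explain these results, let $\mathcal D=\mathbb R^d$ in case a) and $\mathcal D=(-\eta,\infty)$ in case b). In case b) reduce $\eta$, if necessary, so that all responses have slopes bounded away from zero on $\mathcal D$. Let $\zeta(x,a)\in\mathcal D$ be the instrument value at which type $a$ chooses $x$. Put $j(x,a)=|\det\partial\zeta(x,a)/\partial x|$, with $j=0$ if there is no such value. Define a finite measure on $\mathcal D\times[0,1]$ by

$$
m_x(B)=E\big[j(x,a)\,1\{(\zeta(x,a),\varepsilon)\in B\}\big].
$$

A change of variables for each type gives, for measurable $\phi\ge0$,

$$
(2.1)\qquad \int_{\mathcal D}E[\phi(\Pi(z,a),z,\varepsilon)]\,dz=\iint\phi(x,z,e)\,m_x(dz,de)\,dx .
$$

For almost every $x$, the data therefore reveal the part of $m_x$ with $z\in Z$, after $e$ has been relabeled as $g(x,e)$.

If the first stage were linear and $Z$ were all of $\mathbb R^d$, identification would be easy. The distribution function of $e$ under $m_x$ is then

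$$
(2.2)\qquad m_x(\mathbb R^d\times[0,e])=E\big[|\det V|^{-1}1\{\varepsilon\le e\}\big],
$$

which does not depend on $x$. Outcomes at different values of $x$ could be matched by their ranks under this measure. When $Z$ is small, however, most types are never seen at a given $x$.

To reach those types, define for $k\ge0$ a measure on $\mathcal D^{k+1}$ by

$$
(2.3)\qquad R^k_x(dz_0,\dots,dz_k)=\int 1\{e_1<e_0,\dots,e_k<e_0\}\prod_{i=0}^k m_x(dz_i,de_i),
$$

where the integral is over $e_0,\dots,e_k$. These are iterated integrals in the sense of Chen (1958), and an increasing relabeling of $e$ leaves them unchanged. They are therefore known on $Z^{k+1}$. Moreover, $dx\,R^k_x$ is a mixture of measures carried by the analytic surfaces

$$
S_{\mathbf a}=\{(x,\zeta(x,a^0),\dots,\zeta(x,a^k))\},\qquad \mathbf a=(a^0,\dots,a^k).
$$

Such a mixture can be continued uniquely across any boundary to which none of the surfaces is tangent.

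Each continuation enlarges the range of $z_0$ at the cost of shrinking the range of $z_1,\dots,z_k$. Because the enlargement is uniform in $k$, a moment argument restores the lost range, and the process can be repeated. This determines $m_x$ on all of $\mathcal D$, up to relabeling, for almost every $x$ near $\mathcal U$. Equation (2.2) then fixes the labels in the linear case. For polynomials its place is taken by the fact that the derivative of a Laurent series has no residue.

That last step needs more than smooth and increasing responses.

**Theorem 2.3:** *There are two structures with $d=1$ that satisfy Assumptions 1 and 2, imply the same distribution of $(y,x)$ given every $z\in\mathbb R$, and have structural functions*

$$
g(x,e)=e,\qquad \tilde g(x,e)=e+\tfrac12e(1-e)\sin x .
$$

*The first has $x=u+z$. The second has a bounded two-dimensional type and a real analytic $\Pi$ with $1/3\le\partial\Pi/\partial z\le3$.*

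A similar example separates Theorem 2.1 from the instrumental quantile approach. Let $y=\varepsilon$ and $x=u+vz$, where $u$ is uniform on $[0,2\pi]$ and independent of $(v,\varepsilon)$, and $v\in[1,2]$ depends on $\varepsilon$ in any way. Given $z$, the value of $x$ modulo $2\pi$ is uniform and independent of $\varepsilon$. Hence

$$
\operatorname{Prob}\big(y\le e+c\,e(1-e)\sin x\mid z\big)=e\qquad\text{for every }|c|<1 .
$$

The instrumental quantile equation has a continuum of solutions, while Theorem 2.1 selects $c=0$.

## 3. Estimation

For estimation we restrict the structure to a compact set. Let $\mathcal U$ be a known compact convex set with nonempty interior. Let $\mathcal A$ be a known compact set of types, with $\Pi(0,a)\in\mathcal U$, that satisfies the restrictions of Assumption 3 a) or those of 3 b). Fix $\Lambda\ge1$ and let $\Theta$ consist of the pairs $\theta=(g,\Gamma)$ such that:

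i) $\Gamma$ is a distribution of $(a,\varepsilon)$ on $\mathcal A\times[0,1]$ under which $\varepsilon$ is uniform and the law of $(u,\varepsilon)$ is at least $\Lambda^{-1}$ times Lebesgue measure on $\mathcal U\times[0,1]$;

ii) $g:\mathbb R^d\times[0,1]\to[-\Lambda,\Lambda]$ has Lipschitz constant at most $\Lambda$, and $g(x,e')-g(x,e)\ge(e'-e)/\Lambda$ for $e'>e$.

**Assumption 4:** The observations $(y_i,x_i,z_i)$, $i=1,\dots,n$, are i.i.d. from a structure $\theta_0=(g_0,\Gamma_0)\in\Theta$. The distribution $H_0$ of $z$ has bounded support and satisfies Assumption 1.

Let $P(\theta,H)$ be the distribution of $(y,x,z)$ generated by $\theta$ when $z\sim H$. Let $\hat P$ and $\hat H$ be the empirical distributions of $(y,x,z)$ and of $z$. Let $W(P,P')$ be the supremum of $\int\phi\,d(P-P')$ over functions with Lipschitz constant one. Define $\hat\theta=(\hat g,\hat\Gamma)$ as any measurable element of $\Theta$ with

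$$
(3.1)\qquad W\big(\hat P,P(\hat\theta,\hat H)\big)\le\inf_{\theta\in\Theta}W\big(\hat P,P(\theta,\hat H)\big)+1/n .
$$

This is a minimum distance estimator like those of Beran and Millar (1994) and Bassetti, Bodini and Regazzini (2006). It involves no bandwidth or number of series terms. The minimization is not convex, and we do not address its computation.

**Theorem 3.1:** *If Assumption 4 is satisfied then*

$$
E\Big[\sup_{\mathcal U\times[0,1]}|\hat g-g_0|\Big]\longrightarrow0,
$$

*uniformly over $\theta_0\in\Theta$ for each fixed $H_0$.*

## 4. Convergence Rates

Arguments based on continuation often yield only logarithmic rates. The next result gives conditions under which the rate is a power of $n$, however short the support of the instrument.

**Assumption 5:** $d=1$, $x=u+vz$, $\mathcal U=[0,1]$, and $\mathcal A=[0,1]\times[1/\Lambda,\Lambda]$. The density of $z$ is bounded away from zero on $Z$. Under $\Gamma_0$, the density of $(u,\varepsilon)$ given $v$ is bounded away from zero on $[0,1]^2$ and extends to a bounded holomorphic function on a complex neighborhood of that square, uniformly in $v$.

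Analyticity is required only of the true density of the unobservables, and the estimator does not use it. The structural function is still only Lipschitz, and the marginal distribution of $v$ on its interval is unrestricted. After rescaling, the assumption covers the last example of Section 2 whenever $\varepsilon$ has such a density given $v$.

**Theorem 4.1:** *If Assumptions 4 and 5 are satisfied then there are $C$ and $\gamma>0$ such that*

$$
E\Big[\sup_{[0,1]^2}|\hat g-g_0|\Big]\le Cn^{-\gamma}.
$$

The exponent depends on $\eta$, $\Lambda$, and $\Gamma_0$, and may be small. We do not claim that it is optimal. Rates without analyticity, and rates for vector or polynomial first stages, are not obtained here.

## 5. Covariates and Nonparametric Reduced Forms

The identification theorems cover three further cases.

First, exogenous covariates $z_1$ can be handled by conditioning. If the assumptions hold given $z_1$, then $g(x,z_1,e)$ is identified.

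Second, let $x=u+V\Pi_0(z)$, with $\Pi_0$ unknown and $z$ of any dimension. The first stage of Newey, Powell and Vella has this form with $V=I$. If $E|u|<\infty$ and $E[V]$ is nonsingular, then for any constant $\bar x$,

$$
x=u^*+V^*\pi,\qquad \pi=E[x|z]-\bar x,\quad V^*=V(E[V])^{-1},\quad u^*=u+V^*(\bar x-E[u]).
$$

Since $\pi$ is identified, Theorem 2.1 applies whenever $(\pi,u^*,V^*)$ satisfies its assumptions. Sections 3 and 4 do not cover an estimated $\pi$.

Third, an individual need not keep the same rank at all values of the regressor. Suppose the potential outcome at $x$ is $g(x,\varepsilon_x)$, the jointly measurable process $(\varepsilon_x)$ and the type are together independent of $z$, and the distribution of $\varepsilon_x$ given $a$ does not depend on $x$. This is a form of the rank similarity condition of Chernozhukov and Hansen (2005). The realized disturbance and the type are then jointly independent of $z$, so (1.1) holds.

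## Appendix

The letters $C$ and $c$ denote positive constants whose values may change. We use the following form of the two-constants theorem (Ransford, 1995, Section 4.3). Let $U\subset\mathbb C$ be a bounded convex domain, $I\subset U$ a nondegenerate closed segment, and $K\subset U$ compact. There is $\vartheta\in(0,1)$ such that every holomorphic $H$ with $|H|\le M$ on $U$ and $|H|\le M'\le M$ on $I$ satisfies

$$
(A.1)\qquad \sup_K|H|\le (M')^{\vartheta}M^{1-\vartheta}.
$$

Moreover, $\vartheta$ can be taken arbitrarily close to one if $K$ is a small enough neighborhood of $I$.

In Lemmas A1–A4 we fix two structures as in Theorem 2.1 or 2.2 and mark the second with tildes. They give $\Pi(z,a)$ the same distribution for almost all $z\in Z$, and so for all $z\in Z$ by weak continuity. Hence they have the same $\mathcal U$. In case b) they also have the same degree, namely that of $E[x|z]$.

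Choose $\Lambda\ge1$ to bound $\|V\|$ and $\|V^{-1}\|$ in case a), and let $\mathcal A$ be the set of all $(u,V)$ with $u\in\mathcal U$ that satisfy these bounds. In case b) let $\mathcal A$ be the union of the two supports. By compactness we may reduce $\eta$ and choose $\Lambda$ so that $\partial\Pi/\partial z\ge1/\Lambda$ on $\mathcal D\times\mathcal A$. In both cases $\|\partial\zeta/\partial x\|\le\Lambda$ and $j\le\Lambda^d$. Put

$$
Z_1=\{|z|<\eta/2\},\qquad J=\{x:\operatorname{dist}(x,\mathcal U)<\eta/(2\Lambda)\},\qquad F^k=dx\,(R^k_x-\tilde R^k_x).
$$

Writing (2.3) in terms of $k+1$ independent copies of $(a,\varepsilon)$ shows that

$$
(A.2)\qquad \int\phi\,dF^k=\iint\phi\big(x,\zeta(x,a^0),\dots,\zeta(x,a^k)\big)\prod_{i=0}^kj(x,a^i)\,dx\,\kappa(d\mathbf a)
$$

for compactly supported continuous $\phi$. Here $\kappa$ is a finite signed measure on $\mathcal A^{k+1}$ that does not depend on $x$.

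The first lemma is a version of Holmgren's theorem (compare Hörmander, 1990, Theorem 8.5.6). We give a direct proof.

**Lemma A1:** *Let $\Psi$ be continuously differentiable near $\bar q\in\mathbb R^d\times\mathcal D^{k+1}$. Suppose that the restriction of $\Psi$ to each $S_{\mathbf a}$ through $\bar q$, $\mathbf a\in\mathcal A^{k+1}$, has nonzero gradient at $\bar q$. If $F^k$ vanishes on $\{\Psi<\Psi(\bar q)\}$ near $\bar q$, then it vanishes on a neighborhood of $\bar q$.*

Proof: The tuples for which $S_{\mathbf a}$ meets a given compact set form a compact set. Let $\mathcal B$ be the set of tuples with $\bar q\in S_{\mathbf a}$. Tuples outside any given neighborhood of $\mathcal B$ then contribute nothing to (A.2) close to $\bar q$. In particular we are done if $\mathcal B$ is empty.

Otherwise take orthonormal coordinates $(t,w)$ centered at $\bar q$, with the $t$ axis along $\nabla\Psi(\bar q)$. For a tuple in $\mathcal B$, the restriction of $t$ to $S_{\mathbf a}$ has a nonzero derivative in some component of $x$. By the holomorphic implicit function theorem, $t$ can replace that component as a variable of integration, uniformly for nearby tuples. Cover $\mathcal B$ by finitely many such neighborhoods, make them disjoint, and let $b$ collect the tuple and the other $d-1$ components of $x$. Near $\bar q$ we obtain $F^k=dt\,F_t$, where

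$$
\int\phi\,dF_t=\int\phi(\xi_b(t))\,\rho_b(t)\,\kappa'(db).
$$

Here $\kappa'$ is a finite signed measure. The functions $\xi_b$ and $\rho_b$ are holomorphic on a fixed disc about zero and real on the real axis, with $|\rho_b|\le C_0$ and $|d\xi_b/dt|\le C_0$.

Let $\vartheta$ be the exponent in (A.1) for the unit disc, $I=[-1/2,-1/4]$, and $K=[-1/2,1/2]$. Fix $\lambda>0$ with $C_0^2\lambda^2<\vartheta$, and put $T=\lambda\Delta$. For small $\Delta>0$, the set $\{-T/2\le t\le-T/4,\ |w|\le2\Delta\}$ lies in $\{\Psi<\Psi(\bar q)\}$. Since $F_t$ is weakly continuous in $t$, it vanishes on $\{|w|<2\Delta\}$ for each of these $t$.

For real $|w_0|\le\Delta$ define

$$
H_N(t)=\int\exp\Big\{-N\sum_l(\xi_{b,l}(t)-w_{0,l})^2\Big\}\rho_b(t)\,\kappa'(db).
$$

On the disc $|t|<T$ we have $|\operatorname{Im}\xi_b|\le C_0T$, so $|H_N|\le C\exp(NC_0^2T^2)$. On $[-T/2,-T/4]$ we have $|H_N|\le C\exp(-N\Delta^2)$. By (A.1),

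$$
|H_N(t)|\le C\exp\{-N\Delta^2(\vartheta-C_0^2\lambda^2)\},\qquad -T/2\le t\le T/2 .
$$

As a function of $w_0$, and after multiplication by a constant times a power of $N$, $H_N(t)$ is the convolution of $F_t$ with a Gaussian approximate identity. Letting $N\to\infty$ shows that $F_t=0$ on $\{|w|<\Delta\}$ for $|t|\le T/2$. QED.

Let $\Omega$ be the union of all open $O\subset J\times\mathcal D$ such that $F^k=0$ on $O\times Z_1^k$ for every $k\ge0$. Write $\Omega_x=\{z:(x,z)\in\Omega\}$. A *relabeling* is an increasing homeomorphism of $[0,1]$, acting on $e$.

**Lemma A2:** *$\Omega$ contains $J\times Z$. For almost every $x\in J$ there is a relabeling $\tau_x$ that carries $m_x$ to $\tilde m_x$ on $\Omega_x\times[0,1]$. Consequently $F^k=0$ on $\Omega\times Z^k$ for every $k$.*

Proof: By observational equivalence and (2.1), for almost every $x$ the images of $m_x$ and $\tilde m_x$ under $g(x,\cdot)$ and $\tilde g(x,\cdot)$ agree on $Z\times\mathbb R$. Both maps are strictly increasing, so $R^k_x=\tilde R^k_x$ on $Z^{k+1}$. This gives the first claim.

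Let $r(x,e)=m_x(Z_1\times[0,e])$. It is bounded and continuous in $e$, because $j$ is bounded and $\varepsilon$ is uniform. It is strictly increasing in $e$ for $x\in J$. Indeed, by Assumption 2 the event that $|u-x|<\eta/(2\Lambda)$ and $\varepsilon$ lies in a given open subinterval of $[0,1]$ has positive probability, and on that event $\zeta(x,a)\in Z_1$ and $j(x,a)>0$.

For a Borel set $O$ with compact closure in $\Omega$,

$$
\int R^k_x(O_x\times Z_1^k)\,dx=\iint1_O(x,z)\,r(x,e)^k\,m_x(dz,de)\,dx .
$$

The left side is the same for both structures for every $k$. A finite measure on a bounded interval is determined by its moments. Hence the images of $dx\,m_x$ and $dx\,\tilde m_x$ obtained by replacing $e$ with $r(x,e)$ and $\tilde r(x,e)$, respectively, agree over $\Omega$.

Now disintegrate with respect to $x$. Since $Z_1\subset\Omega_x$, we have $r(x,1)=\tilde r(x,1)$ for almost every $x\in J$, and $\tau_x=\tilde r(x,\cdot)^{-1}\circ r(x,\cdot)$ has the stated property. It follows that $R_x^k=\tilde R^k_x$ on $\Omega_x^{k+1}$, which contains $\Omega_x\times Z^k$. QED.

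**Lemma A3:** *Let $\varphi$ be continuously differentiable near $q_0\in J\times\mathcal D$. Suppose that its restriction to each graph $\{(x,\zeta(x,a))\}$ through $q_0$, $a\in\mathcal A$, has nonzero gradient at $q_0$. If all points near $q_0$ with $\varphi<\varphi(q_0)$ belong to $\Omega$, then $q_0\in\Omega$.*

Proof: Normalize $\varphi(q_0)=0$ and let $\varphi_1(q)=\varphi(q)+|q-q_0|^2$. By compactness there are $c_0>0$ and a closed ball $B\subset J\times\mathcal D$, with center $q_0$ and radius $\rho$, such that $B\cap\{\varphi<0\}\subset\Omega$ and

$$
\big|\nabla_x[\varphi_1(x,\zeta(x,a))]\big|\ge c_0\qquad\text{whenever }(x,\zeta(x,a))\in B,\ a\in\mathcal A .
$$

Take a smooth $\chi:\mathbb R^d\to[0,1]$ that is zero on $Z_1$ and one for $|z|\ge3\eta/4$. Set $\psi_0=0$ and

$$
\psi_k(z_1,\dots,z_k)=\frac1{2k}\log\sum_{i=1}^k\exp\{2k\chi(z_i)\}.
$$

For $k\ge1$ this function satisfies

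$$
(A.3)\qquad \max_i\chi(z_i)\le\psi_k\le\max_i\chi(z_i)+\tfrac12,\qquad \sum_{i=1}^k|\nabla_{z_i}\psi_k|\le\sup|\nabla\chi| .
$$

Choose $0<\beta\le\rho^2$ with $\beta\Lambda\sup|\nabla\chi|<c_0$. Let $O$ be the set of interior points of $B$ at which $\varphi_1<\beta/2$. This neighborhood of $q_0$ does not depend on $k$.

Put $\Psi=\varphi_1+\beta\psi_k$ on $K=B\times\{|z|\le3\eta/4\}^k$. By (A.3), the restriction of $\Psi$ to any $S_{\mathbf a}$ has nonzero gradient throughout $K$. By Lemma A2, $\varphi\ge0$ on $K\cap\operatorname{supp}F^k$. Therefore $\Psi\ge\beta$ on $\partial K\cap\operatorname{supp}F^k$, whereas $\Psi<\beta$ on $O\times Z_1^k$.

If $\operatorname{supp}F^k$ met $O\times Z_1^k$, the minimum of $\Psi$ over $K\cap\operatorname{supp}F^k$ would be attained in the interior of $K$. Lemma A1 shows that such a point is not in the support, a contradiction. Thus $F^k=0$ on $O\times Z_1^k$ for every $k$. QED.

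**Lemma A4:** *$\Omega=J\times\mathcal D$. Hence for almost every $x\in J$ a relabeling $\tau_x$ carries $m_x$ to $\tilde m_x$ on all of $\mathcal D\times[0,1]$.*

Proof: Suppose $\mathcal E=(J\times\mathcal D)\setminus\Omega$ contains a point $q_1$. Let

$$
\varphi(x,z)=\operatorname{dist}(x,\mathcal U)^2+\alpha|z|^2+\alpha^3|x|^2,
$$

omitting the last term in case b), where $J$ is bounded. The first term is convex and continuously differentiable. Choose $\alpha\in(0,1)$ with $\varphi(q_1)<\eta^2/(2\Lambda)^2$. By Lemma A2, $|z|\ge\eta$ on $\mathcal E$. The set $\mathcal E\cap\{\varphi\le\varphi(q_1)\}$ is compact, so $\varphi$ attains its minimum over $\mathcal E$ at some $q_0=(x_0,z_0)$. Consider any type in $\mathcal A$ whose graph passes through $q_0$.

In case a), differentiate $\varphi$ along the tangent vector $(Vz_0,z_0)=(x_0-u,z_0)$. The first term has a nonnegative derivative, by convexity and $u\in\mathcal U$. The second has derivative $2\alpha|z_0|^2$. Since $\alpha^{3/2}|x_0|\le\eta/(2\Lambda)$, the derivative of the third is at most $\alpha^{3/2}\eta|z_0|\le\alpha^{3/2}|z_0|^2$ in absolute value. The sum is positive.

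In case b), $z_0\ge\eta$ and $x_0>u\ge\min\mathcal U$. As $z$ increases along the graph, the first term has a nonnegative derivative and the second a positive one.

In both cases Lemma A3 gives $q_0\in\Omega$, a contradiction. The last statement follows from Lemma A2. QED.

**Proof of Theorem 2.1:** The distribution function (2.2) is continuous, strictly increasing, and free of $x$ in each structure. The relabeling in Lemma A4 is therefore a single function $\tau$ for almost all $x\in J$. For each $e$ and $\omega\in\mathbb R^d$ it follows that

$$
E\big[|\det V|^{-1}\exp\{i\omega'V^{-1}(x-u)\}1\{\varepsilon\le e\}\big]
=\tilde E\big[|\det V|^{-1}\exp\{i\omega'V^{-1}(x-u)\}1\{\varepsilon\le\tau(e)\}\big]
$$

for those $x$. Both sides are entire in $x$, because $V^{-1}$ is bounded. So $\tau$ carries $m_x$ to $\tilde m_x$ for every $x\in\mathbb R^d$.

By (2.1), the distribution of $(\Pi(z,a),\tau(\varepsilon))$ in the first structure equals that of $(\Pi(z,a),\varepsilon)$ in the second for almost every $z$, and then for every $z$ by weak continuity. Both disturbances are uniform, so $\tau$ is the identity. This proves the first conclusion.

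The two structures now share the conditional distribution functions $F_{\varepsilon|x}$ and $F_{y|x}$. Strict monotonicity gives $F_{y|x}(g(x,e))=F_{\varepsilon|x}(e)$. Hence $g(x,\varepsilon)=F_{y|x}^{-1}(F_{\varepsilon|x}(\varepsilon))$ with probability one, where $F^{-1}_{y|x}$ is the quantile function. The same formula holds for $\tilde g$. QED.

**Proof of Theorem 2.2:** Every type reaches every $x\in I=(\max\mathcal U,\infty)$. By compactness, $\zeta(\cdot,a)$ extends holomorphically near each point of $I$, uniformly in $a$. For $x\in I$ the measure $m_x$ has compact support, and $\bar r(x,e)=m_x(\mathcal D\times[0,e])$ is continuous and strictly increasing in $e$. With independent copies $(a^i,\varepsilon^i)$, the moments

$$
\int z^l\,\bar r(x,e)^k\,m_x(dz,de)=E\Big[1\{\varepsilon^1<\varepsilon^0,\dots,\varepsilon^k<\varepsilon^0\}\,\zeta(x,a^0)^l\prod_{i=0}^kj(x,a^i)\Big]
$$

are real analytic on $I$. By Lemma A4 they agree for the two structures almost everywhere on the nonempty interval $I\cap J$, and so everywhere on $I$. As in Lemma A2, for every $x\in I$ some relabeling $\tau_x$ carries $m_x$ to $\tilde m_x$.

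The function $\Pi(z,a)^{1/p}=a_p^{1/p}z(1+O(1/z))$ is holomorphic and invertible near infinity, uniformly in $a\in\mathcal A$. So there is $T_0>0$, with $T_0^p\in I$, such that $h(T,a)=\zeta(T^p,a)$ has a Laurent expansion

$$
h(T,a)=a_p^{-1/p}\,T+\sum_{l\ge0}c_l(a)T^{-l},
$$

with $h/T$ uniformly bounded on $|T|>T_0$. For $k\ge1$ and real $T>T_0$ define

$$
A_k(T,e)=T^{1-k}E\Big[1\{\varepsilon\le e\}\frac{\partial}{\partial T}h(T,a)^k\Big]
=kp\,T^{p-k}\int z^{k-1}m_{T^p}(dz\times[0,e]).
$$

These functions have three properties.

i) $A_k(T,e)=\tilde A_k(T,\tau_{T^p}(e))$.

ii) $A_k(\cdot,e)$ and $\tilde A_k(\cdot,e)$ are convergent power series in $1/T$ whose coefficient of $T^{-k}$ is zero. This holds because the derivative of a Laurent series has no term in $T^{-1}$.

iii) For each $k$ and all large $T$, the difference quotients of $\tilde A_k(T,\cdot)$ lie between two positive constants. This holds because $T^{1-k}\partial(h^k)/\partial T\to ka_p^{-k/p}$ uniformly and $\varepsilon$ is uniform.

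Fix $e$. As $T\to\infty$, the functions $A_1(T,\cdot)$ and $\tilde A_1(T,\cdot)$ converge uniformly to continuous, strictly increasing limits. By i), $\tau_{T^p}(e)$ has a limit $\tau(e)$. Let

$$
D_k(T)=A_k(T,e)-\tilde A_k(T,\tau(e)).
$$

By i) and iii), for large $T$ each $|D_k(T)|$ lies between positive multiples of $|\tau_{T^p}(e)-\tau(e)|$. Thus all the series $D_k$ vanish at infinity, and to the same order. If that order were a finite $l\ge1$, then $D_l$ would have a nonzero coefficient of $T^{-l}$, contrary to ii). Hence every $D_k$ is identically zero.

Comparing moments gives $m_x(\cdot\times[0,e])=\tilde m_x(\cdot\times[0,\tau(e)])$ for $x>T_0^p$. For large $z$ all responses exceed $T_0^p$, so (2.1) gives

$$
E[\Pi(z,a)^l1\{\varepsilon\le e\}]=\tilde E[\Pi(z,a)^l1\{\varepsilon\le\tau(e)\}],\qquad l\ge0,
$$

for almost all large $z$. Both sides are polynomials in $z$, so they agree for all $z$. Taking $l=0$ gives $\tau(e)=e$. The remaining moments give the first conclusion, and the second follows as in Theorem 2.1. QED.

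**Proof of Theorem 2.3:** In the first structure let $u$ be uniform on $[0,2\pi]$ and independent of $\varepsilon$. Given $z$, the pair $(x,y)$ is uniform on $[z,z+2\pi]\times[0,1]$.

For the second let $M_e(x)=x-\tfrac12(1-2e)\cos x$, so that $M_e'(x)=\partial\tilde g(x,e)/\partial e\in[1/2,3/2]$. Let $a=(\omega,\varepsilon)$, with $\omega$ uniform on $[0,2\pi]$ and independent of $\varepsilon$, and put

$$
\Pi(z,a)=M_\varepsilon^{-1}\big(M_\varepsilon(z)+\omega\big).
$$

This function is real analytic, with slope in $[1/3,3]$. Since $M_e(z+2\pi)=M_e(z)+2\pi$, the density of $(x,\varepsilon)$ given $z$ is $M_e'(x)/(2\pi)$ on $[z,z+2\pi]\times[0,1]$. In particular Assumption 2 holds. The map $\tilde g(x,\cdot)$ takes $[0,1]$ onto itself with derivative $M_e'(x)$, so $(x,y)$ is again uniform on that rectangle. QED.

**Proof of Theorem 3.1:** On a bounded set of instrument values, $(y,x)$ is Lipschitz in $z$, uniformly in $(\theta,a,\varepsilon)$. Hence $W(P(\theta,\hat H),P(\theta,H_0))\le CW(\hat H,H_0)$. Write $P_0=P(\theta_0,H_0)$. By (3.1) and the triangle inequality,

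$$
W\big(P(\hat\theta,H_0),P_0\big)\le CW(\hat P,P_0)+1/n .
$$

For distributions on a fixed bounded set in dimension $D\ge3$, $E[W(\hat P,P_0)]\le Cn^{-1/D}$ (Fournier and Guillin, 2015, Theorem 1). Therefore

$$
(A.4)\qquad E\big[W(P(\hat\theta,H_0),P_0)\big]\le Cn^{-1/(2d+1)} .
$$

The set $\Theta$ is compact under locally uniform convergence of $g$ and weak convergence of $\Gamma$, and $\theta\mapsto P(\theta,H_0)$ is continuous. Each $\theta\in\Theta$ satisfies Assumptions 1–3, and the support of $(x,\varepsilon)$ contains $\mathcal U\times[0,1]$.

Fix $t>0$ and consider the compact set of pairs in $\Theta^2$ with $\sup_{\mathcal U\times[0,1]}|g-\tilde g|\ge t$. By Theorem 2.1 or 2.2, the distance $W(P(\theta,H_0),P(\tilde\theta,H_0))$ is positive on this set, and so is bounded away from zero. The result follows from (A.4), Markov's inequality, and boundedness of $g$. QED.

**Proof of Theorem 4.1:** Let $\tilde\theta\in\Theta$ satisfy $W(P(\tilde\theta,H_0),P_0)\le\delta$. By (A.4) and Jensen's inequality it is enough to show that $\sup_{[0,1]^2}|\tilde g-g_0|\le C\delta^c$ for small $\delta>0$. No constant below depends on $\tilde\theta$ or on the quantile level. Let $\|\phi\|_L$ be the sum of the supremum norm and the Lipschitz constant. Let $K_h$ be the triangular probability density on $[-h,h]$.

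*Step 1: Conditional distributions.* For $\|\phi\|_L\le1$, the function $D(z)=E[\phi(x,y)|z]-\tilde E[\phi(x,y)|z]$ has $\|D\|_L\le C$. Using $\phi(x,y)D(z)$ as a test function gives $\int D^2dH_0\le C\delta$. Hence $|D|\le C\delta^{1/3}$ on $Z$.

Fix $t\in[0,1]$. Let $\tau(x)$ solve $g_0(x,\tau(x))=\tilde g(x,t)$, with $\tau(x)=0$ or $1$ when $\tilde g(x,t)$ is below or above the range of $g_0(x,\cdot)$. Then $\|\tau\|_L\le C$. Let $\nu$ be the law of $(u,v)$ under $\tilde\Gamma$ restricted to the event $\{\varepsilon\le t\}$.

Bracket $1\{y\le\tilde g(x,t)\}$ between two functions with Lipschitz constant $C\delta^{-1/6}$ that differ only where $|y-\tilde g(x,t)|\le\delta^{1/6}$. Under $\tilde\theta$ that band has conditional probability at most $C\delta^{1/6}$. Treating the positive and negative parts of $\phi$ separately gives, for every $z\in Z$,

$$
(A.5)\qquad\Big|E\int_0^1\phi(u+vz)\,L(u,\tau(u+vz)|v)\,du-\int\phi(u+vz)\,d\nu\Big|\le C\delta^{1/6}\|\phi\|_L .
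$$

Here the expectation is over $v$, and $L(u,e|v)$ is the true conditional density of $(u,\varepsilon)$ integrated over $\varepsilon\le e$. It is holomorphic and bounded near $[0,1]^2$.

*Step 2: $\tau$ is close to a holomorphic function.* Let $\sigma=\min(\eta,1/\Lambda)/2$ and $z_0(x)=\sigma(x-1/2)$. Then $x-vz_0(x)-1/2=(1-v\sigma)(x-1/2)$. So there is $r>0$ such that $z\in Z$ and $x-vz\in[0,1]$ whenever $x\in[-r,1+r]$, $|z-z_0(x)|\le2r$, and $v\in[1/\Lambda,\Lambda]$. On this set of $(x,z)$, and for $e\in[0,1]$,

$$
\Phi(x,z,e)=E[L(x-vz,e|v)]
$$

has a bounded holomorphic extension and $\partial\Phi/\partial e\ge c$. Put $b(x)=\Phi(x,z_0(x),\tau(x))$.

Let $w_N(s)=\exp(-Ns^2)\sin(Ns)/(\pi s)$. Let $\chi$ be a Lipschitz cutoff equal to one on $[-r,r]$ and zero outside $[-2r,2r]$. For $f$ bounded and holomorphic on a fixed neighborhood of $[-2r,2r]$,

$$
\int\chi\,w_Nf\,ds=f(0)+O(\exp(-cN)).
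$$

To see this, restrict the integral to $[-r,r]$, write the sine as a difference of exponentials, and move each contour into the half plane where its exponential decays. The pole at zero contributes $f(0)$.

For $x_1\in[0,1]$ apply (A.5) to $\phi(x)=K_h(x-x_1)\,(\chi w_N)(z-z_0(x))$ and integrate over $z$. With

$$
B_N(x)=\int v^{-1}w_N\big((x-u)/v-z_0(x)\big)\,d\nu ,
$$

and using $\|w_N\|_L\le CN^2$, we obtain

$$
|b(x_1)-B_N(x_1)|\le C\exp(-cN)+CN^2(h+\delta^{1/6}h^{-2}).
$$

Take $h=\delta^{1/18}$. The right side is then at most $C\exp(-cN)$ for $1\le N\le N_1=\lfloor\log(1/\delta)\rfloor$.

Each $B_N$ is entire and bounded by $C\exp(CN)$ on $|x|<2$. Apply (A.1) to $B_{N+1}-B_N$ with $\vartheta$ close to one. For $N<N_1$ this difference is at most $C\exp(-cN)$ on a fixed complex neighborhood of $[0,1]$. Summing shows that $B=B_{N_1}$ is bounded there. Also $|B-b|\le C\delta^c$ on $[0,1]$.

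The map $(x,e)\mapsto(x,\Phi(x,z_0(x),e))$ is injective with nonzero Jacobian on $[0,1]^2$, so it has a holomorphic inverse near its image. Apply this inverse to $(x,B(x))$. On a smaller fixed neighborhood of $[0,1]$ we obtain a holomorphic function $\bar\tau$, with values in the domain of $L$, such that $|\bar\tau-\tau|\le C\delta^c$ on $[0,1]$.

*Step 3: Continuation.* Fix $x^*\in[0,1]$. For $s\in[0,1]$ consider the line $(1-s)z+s(x-x^*)=0$. With $\omega_s=1-s+sv\ge1/\Lambda$, type $(u,v)$ crosses it at

$$
z=\frac{s(x^*-u)}{\omega_s},\qquad X_s=\frac{(1-s)u+svx^*}{\omega_s}\in[0,1].
$$

The function

$$
G(s)=E\int_0^1\omega_s^{-1}L(u,\bar\tau(X_s)|v)\,du-\int\omega_s^{-1}d\nu
$$

is holomorphic and bounded on a fixed complex neighborhood of $[0,1]$.

For $0\le s\le\min\{1,\eta/(2\Lambda)\}$ all crossings have $|z|\le\eta/2$. Apply (A.5) to $\phi(x)=K_h((1-s)z+s(x-x^*))$ with $h=\delta^{1/18}$, and integrate over $z$. This gives $|G(s)|\le C\delta^c$ for those $s$. By (A.1), $|G(1)|\le C\delta^c$, and therefore

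$$
\Big|E[v^{-1}1\{\varepsilon\le\tau(x^*)\}]-\int v^{-1}d\nu\Big|\le C\delta^c .
$$

The second term does not depend on $x^*$. The first increases in $\tau(x^*)$ with slope at least $1/\Lambda$. So $\tau$ is within $C\delta^c$ of a constant on $[0,1]$.

Taking $z=0$ and $\phi=1$ in (A.5) gives $|\operatorname{Prob}(\varepsilon\le\tau(u))-t|\le C\delta^{1/6}$. Hence $|\tau-t|\le C\delta^c$ on $[0,1]$. If $t$ is farther than this bound from $0$ and $1$, then $\tilde g(x,t)=g_0(x,\tau(x))$, and so $|\tilde g(x,t)-g_0(x,t)|\le C\delta^c$. The Lipschitz condition extends the inequality to the remaining $t$. QED.
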